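# Tight Sample-Adaptivity Tradeoffs for Optimization via On-Demand Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghtalab, Montasser and Qiao introduced Optimization via On-Demand Sampling (OODS) to model the rounds of data collection in multi-distribution learning (MDL). At polynomially small accuracy, their upper and lower bounds differ by a square. We determine the round complexity at every accuracy $\varepsilon$, up to one factor of $\log k$. With sample overhead $s$, it is $\min\{K,\sqrt{K\log(1/\varepsilon)}\}$, where $K=k/s$ in the box setting and $K=\sqrt{k/s}$ in the ellipsoid setting. The known $\widetilde O(K)$ upper bounds can therefore be improved quadratically, and no further. If the oracle has error of order $\varepsilon$, they are optimal up to logarithms. We also identify a learning problem that has the same tradeoff as the exact ellipsoid model. When the $k$ distributions share their marginal, and $d$ and $1/\varepsilon$ are polynomially large in $k$, agnostic MDL in $r$ rounds has sample complexity $\widetilde\Theta\big((d+dk/r^4)/\varepsilon^2\big)$. The lower bound holds for all learners.

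## 1 Introduction

A learner that must perform well on $k$ data distributions can save almost a factor of $k$ in samples by choosing where to sample as it goes. For a class of VC dimension $d$, the cost falls from about $dk/\varepsilon^2$ to $\widetilde O((d+k)/\varepsilon^2)$ [ZZC+24]. The saving is paid for in sequential rounds of data collection.

Haghtalab, Montasser and Qiao [HMQ25] isolated this cost in the OODS problem. An algorithm maximizes a concave function of the mixture weights, and it sees the function only on mixtures that its current sample sizes support. Their algorithm, LazyHedge, takes $\widetilde O(K)$ rounds and yields a $\widetilde O(\sqrt k)$-round MDL algorithm. Their lower bound is $\Omega(\sqrt K)$ for $\varepsilon\le 1/(2k)$. It reaches $\Omega(K)$ only for $\varepsilon\le e^{-\Omega(k)}$, where the logarithms hidden in the upper bound already exceed $k$. Neither lower bound applies to MDL itself. We therefore ask:

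> *How many rounds does OODS need at the accuracies relevant to learning, and does the answer govern an actual learning problem?*

**Our Contributions and Results.** We solve OODS with an additional parameter, the error $\nu\le\varepsilon/2$ of the first-order oracle. The original model has $\nu=0$. For every overhead $s\ge 8\log_2(4k)$, the round complexity is

$$
\min\Big\{K,\ \sqrt{K\log(1/\varepsilon)}+K\nu/\varepsilon\Big\} \tag{1}
$$

up to a factor $O(\log k)$. Logarithmic overhead is necessary however many rounds are allowed. The previous algorithm used overhead $O(\log^8(k/\varepsilon))$.

With an exact oracle, polylogarithmic overhead and polynomial accuracy, the answers are thus $\widetilde\Theta(\sqrt k)$ for boxes and $\widetilde\Theta(k^{1/4})$ for ellipsoids. With $\nu=\Theta(\varepsilon)$, which is the precision that uniform convergence provides, they are the $\widetilde\Theta(k)$ and $\widetilde\Theta(\sqrt k)$ of LazyHedge.

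We then consider MDL with a *shared marginal*, as when $k$ groups of annotators label the same population of inputs. Here a learner can simulate an oracle whose error is far below $\varepsilon$, and $\widetilde O(k^{1/4})$ rounds suffice for near-optimal sample complexity. We prove a matching information-theoretic lower bound. In particular, Open Question 1 of [HMQ25], which asks for $\mathrm{polylog}(k/\varepsilon)$ rounds, has a negative answer even when the marginal is shared and known.

| Setting | Round complexity | Reference |
|---|---|---|
| OODS, $\nu=0$, $\varepsilon=1/\mathrm{poly}(k)$ | $\Omega(\sqrt K)$ and $\widetilde O(K)$ | [HMQ25] |
| OODS, $\nu=0$, $\varepsilon\le e^{-\Omega(k)}$ | $\Omega(K)$ | [HMQ25] |
| Agnostic MDL | $\Omega(\log k/\log\log k)$ and $\widetilde O(\sqrt k)$ | [HMQ25] |
| OODS, all $\varepsilon\le 1/4$ and $\nu\le\varepsilon/2$ | (1), up to $O(\log k)$ | Theorems 1 and 2 |
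| Agnostic MDL, shared marginal, $d,\varepsilon^{-2}\ge k^{5/2}$ | $\widetilde\Theta(k^{1/4})$ | Theorem 3 |

*Table 1. The MDL rows refer to sample complexity $\widetilde O((d+k)/\varepsilon^2)$.*

### 1.1 Related Work

**Multi-Distribution Learning.** The problem originates in [BHPQ17], and its agnostic sample complexity was worked out in [HJZ22, ZZC+24, Pen24]. Bounded label noise is studied in [HSJ26]. The closest work is [HMQ25]. Our OODS round lower bound uses their deferred-decisions argument, applied to a family that generalizes their two hard instances. Such hiding constructions go back to Nemirovski [Nem94].

**Acceleration and Online Covering.** Optimization with a ball oracle of radius $\rho$ can be accelerated to about $\rho^{-2/3}$ calls in Euclidean space [CJJ+20], and to $\rho^{-p/(p+1)}$ calls in $\ell_p$ for $p\ge2$ [ABJS24]. See [CJJS24] for the simplex. Our rate is $\rho^{-1/2}$. The region we search is larger than a ball, but we must pay to enlarge it.

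Our multiplicative update, its logarithmic potential and the halving example for the overhead come from online covering [AAA+09, BN09]. Balancing two kinds of progress is the idea behind width reduction [CKM+11]. The sensitivity of accelerated methods to oracle error is studied in [DGN14].

**Other Tools.** Lemma 10 is an instance of Lindeberg's method applied to a soft maximum, as in [Cha05]; see also [CCK14]. Our MDL lower bound combines a chain of differences in the style of Nesterov [Nes04] with the second-moment method.

## 2 Preliminaries

Let $\Delta$ be the probability simplex in $\mathbb R^k$, where $k\ge2$. Inequalities between vectors and the positive part $(\cdot)_+$ are entrywise. The notation $\widetilde O$ hides $\mathrm{polylog}(d,k,1/\varepsilon)$ factors. Throughout, $P=2\log_2(4k)$, and randomized algorithms must succeed with probability $9/10$.

**Optimization via On-Demand Sampling.** There is an unknown concave function $f:\Delta\to[0,1]$. In each round, the algorithm chooses a cap $\bar w\ge0$ that dominates the previous cap. It may then query an oracle anywhere in the *observable region*

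$$
\{w\in\Delta: w\le\bar w\}\quad\text{(box)},\qquad\text{or}\qquad \Big\{w\in\Delta:\sum_i w_i^2/\bar w_i\le1\Big\}\quad\text{(ellipsoid)}.
$$

It must output $\hat w$ with $f(\hat w)\ge\max f-\varepsilon$. It has *overhead* $s$ if its caps always satisfy $\|\bar w\|_1\le s$. We write $K=k/s$ for boxes and $K=\sqrt{k/s}$ for ellipsoids.

The definition in [HMQ25] takes caps in $[0,1]^k$, but LazyHedge lets entries exceed $1$. We allow this too. It makes no difference for boxes, and it only strengthens the lower bounds.

**Definition 1.** An oracle has *error* $\nu$ if its reply at $w$ is a vector $\ell\in\mathbb R^k$ such that

$$
\langle\ell,u\rangle\ge f(u)\ \text{ for all }u\in\Delta,\qquad\text{and}\qquad \langle\ell,w\rangle\le f(w)+\nu .
$$

We assume that the replies lie in a bounded set, whose size does not enter our results.

For $\nu=0$ this is the usual first-order oracle. A supergradient $g$ gives the reply $g+(f(w)-\langle g,w\rangle)\mathbf 1$, and a reply gives both the value and a supergradient. Queries are free in OODS, so we let the algorithm see the replies on the entire observable region. If $f$ is Lipschitz, a finite net suffices, at an arbitrarily small increase in $\nu$.

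**Multi-Distribution Learning.** Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension at most $d$. In each of $r$ rounds, the learner requests a batch of examples from the unknown distributions $D_1,\dots,D_k$. It outputs a possibly randomized predictor $\hat h$, and it succeeds if

$$
\max_i\mathrm{err}(\hat h,D_i)\le \mathsf{OPT}+\varepsilon,\qquad \mathsf{OPT}=\inf_{h\in\mathcal H}\max_i\mathrm{err}(h,D_i).
$$

Its sample complexity is the largest total number of examples it may draw. An instance has a *shared marginal* if all $D_i$ have the same marginal $\mu$ on $\mathcal X$.

## 3 Sample-Adaptivity Tradeoff for OODS

### 3.1 Overview of Upper Bound

**Theorem 1** (Informal version of Theorem 4). *For $s\ge4P$, Algorithm 1 solves OODS with overhead $s$ in at most $O(\log k)$ times (1) rounds.*

The algorithm keeps a base vector $c$. It searches the mixtures that exceed $c$ by total mass at most $\rho$:

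$$
R(c)=\{w\in\Delta:\ \|(w-c)_+\|_1\le\rho\}.
$$

As long as $\|c\|_1\le P$, overhead $s$ makes this region observable with $\rho=1/(2K)$.

> **Algorithm 1.** Input: reach $\rho\in(0,1]$ and number of rounds $r$.
>
> Set $c^{(1)}=\mathbf 1/k$. For $t=1,\dots,r$:
>
> 1. Query all of $R(c^{(t)})$. Let $\Lambda_t$ be the closed convex hull of the replies.
> 2. Let $(w^{(t)},\ell^{(t)})$ be a saddle point of the game $V_t=\max_{w\in R(c^{(t)})}\min_{\ell\in\Lambda_t}\langle\ell,w\rangle$.
> 3. Let $\ell_{\min}$ be the least entry of $\ell^{(t)}$ on the support of $w^{(t)}$. Set $\lambda^{(t)}=(\ell^{(t)}-\ell_{\min}\mathbf 1)_+$ and $M_t=\|\lambda^{(t)}\|_\infty$. Stop if $M_t=0$.
> 4. Set $c^{(t+1)}_i=c^{(t)}_i\big(1+\lambda^{(t)}_i/M_t\big)+\big(w^{(t)}_i-c^{(t)}_i\big)_+$. Stop if $\|c^{(t+1)}\|_1>P$.
>
> Output the $w^{(t)}$ with the largest $V_t$.

**Technical Overview.** Suppose that a round closes only a fraction $x$ of the optimality gap. Mass $\rho$ could have been placed on any coordinate, so the width $M_t$ is at most $x/\rho$ times the gap. The multiplicative step is then long: it raises $\sum_i u_i\log_2(kc_i)$ by at least $\rho/x$, where $u$ is an optimum.

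This potential stays below $P$, while the fractions $x$ sum to at most $\ln(1/\varepsilon)$. Cauchy–Schwarz gives $\rho r^2\le P\ln(1/\varepsilon)$. The same potential pays for the growth of $\|c\|_1$.

### 3.2 Overview of Lower Bounds

**Theorem 2** (Informal version of Theorems 7 and 8). *Every algorithm with overhead $s$ needs at least a constant times (1) rounds. For $\varepsilon\le1/(4k)$, every algorithm has overhead $\Omega(\log k)$.*

The hard objective is a minimum of $m$ affine pieces, each attached to a hidden coordinate. Until a coordinate is found, it can usually receive weight only $O(1/K)$, and its piece conceals all later pieces. With an exact oracle, concealment requires the slopes to decay by a factor $1-\Theta(m/K)$ per piece. The chain then remains relevant at accuracy $e^{-\Theta(m^2/K)}$. With an inexact oracle, the slopes need not decay at all.

## 4 Sample-Adaptivity Tradeoff for MDL with a Shared Marginal

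**Theorem 3** (Informal version of Theorems 9 and 12). *For large $k$ and $d,\varepsilon^{-2}\ge k^{5/2}$, the optimal sample complexity of $r$-round MDL with a shared marginal, in the worst case over $\mathcal H$, is*

$$
\widetilde\Theta\Big(\frac d{\varepsilon^2}+\frac{dk}{r^4\varepsilon^2}\Big).
$$

For $r\ge k^{1/4}$, the lower bound is the classical one for a single distribution [AB99]. Theorem 12 covers smaller $r$, under weaker assumptions on $d$ and $\varepsilon$.

### 4.1 Overview of Upper Bound

Empirical risk minimization on a mixture overfits by up to $\varepsilon$. The amount varies with the mixture, so the resulting oracle has error of order $\varepsilon$, and Theorem 2 rules out acceleration.

We make the overfitting consistent across mixtures. To each weighted sample we add randomly labeled points, so that the squared weights have a fixed sum. Since the marginal is shared, the noise then has nearly the same covariance for every mixture. The empirical minimum now tracks a single concave function with error much smaller than $\varepsilon$, and Algorithm 1 applies to that function.

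### 4.2 Overview of Lower Bound

We hide a chain of $m=\Theta(r)$ distributions among the $k$. The labels of the $j$-th one have mean $\alpha(\chi_j-\chi_{j-1})$, where the $\chi_j$ are unknown parities and $\alpha\approx m^{3/2}\varepsilon$. A predictor that is good on every link must correlate with the last parity.

Each parity carries $d/m$ new bits, and learning them costs about $d/(m^4\varepsilon^2)$ examples. The learner may be able to afford this on a small constant fraction of all distributions, so it could hit links far down the chain. We therefore make $\chi_j$ depend on all earlier secret bits as well. Skipping $g$ links then costs $g$ times as much, and a maximal inequality shows that few links are skipped.

## 5 Discussion

The square that separated the bounds of [HMQ25] is the price of oracle error. At polynomial accuracy, their $\Omega(\sqrt K)$ lower bound has the right exponent for exact oracles. Their $\widetilde O(K)$ upper bound has the right exponent for oracles with error of order $\varepsilon$.

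Two limitations remain. Our OODS bounds differ by up to a factor of $\log k$. Our MDL upper bound needs a shared marginal, and it needs enough examples from every distribution for a Gaussian approximation.

**Open Question 1.** With a shared marginal, do $\widetilde O(k^{1/4})$ rounds and $\widetilde O((d+k)/\varepsilon^2)$ examples suffice for all $d$ and $\varepsilon$?

## A Upper Bound for OODS

**Theorem 4.** *Let $4P\le s\le k$, $0<\varepsilon\le1/4$ and $\nu\le\varepsilon/2$. In both settings, Algorithm 1 with $\rho=1/(2K)$ can be run with overhead $s$. It finds an $\varepsilon$-approximate maximum within*

$$
O\Big(\min\Big\{K\log k,\ \sqrt{K\log k\,\log(1/\varepsilon)}+\frac\nu\varepsilon K\log k\Big\}\Big)
$$

*rounds. If $\nu=0$, it finds an exact maximum within $O(K\log k)$ rounds.*

We need two lemmas. The first describes the solution of one round.

**Lemma 5.** *If $M_t>0$, then $\|(w^{(t)}-c^{(t)})_+\|_1=\rho$, and every $u\in\Delta$ satisfies*

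$$
\langle\ell^{(t)},u\rangle\le V_t-\rho M_t+\langle\lambda^{(t)},u-c^{(t)}\rangle. \tag{2}
$$

*Proof.* We drop the index $t$ and put $z=(w-c)_+$. By the saddle point property, $w$ maximizes $\langle\ell,\cdot\rangle$ over $R(c)$. Let $i_0$ be a coordinate in the support of $w$ with $\ell_{i_0}=\ell_{\min}$, and let $i_1$ satisfy $\lambda_{i_1}=M$.

In each of the following cases, moving a small amount of mass keeps $w$ in $R(c)$ and increases $\langle\ell,w\rangle$.

- If $\lambda_i>0$ and $w_i<c_i$, move mass from $i_0$ to $i$.
- If $z_i>0$ and $\lambda_i<M$, move mass from $i$ to $i_1$.
- If $\|z\|_1<\rho$, move mass from $i_0$ to $i_1$.

So none of these cases occurs, and $\langle\lambda,w\rangle=\langle\lambda,c\rangle+\langle\lambda,z\rangle=\langle\lambda,c\rangle+\rho M$. Inequality (2) follows because $V=\ell_{\min}+\langle\lambda,w\rangle$ and $\langle\ell,u\rangle\le\ell_{\min}+\langle\lambda,u\rangle$. ∎

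The second lemma allows any comparator and does not use the range of $f$. We need this generality in Appendix C. Write $w^{(0)}=\mathbf 1/k$.

**Lemma 6.** *Let $0<\varepsilon\le B$. Suppose that $u\in\Delta$ and $Z\le f(w^{(0)})+B$ satisfy $\langle\ell^{(t)},u\rangle\ge Z$ in every executed round. If*

$$
r>\min\Big\{\frac P\rho,\ \sqrt{\frac{P\ln(B/\varepsilon)}\rho}+\frac{P\nu}{\rho\varepsilon}\Big\}, \tag{3}
$$

*then $\max_tV_t\ge Z-\varepsilon$.*

*Proof.* Suppose that $V_t<Z-\varepsilon$ in every executed round. Then $M_t>0$, since otherwise $V_t=\max_i\ell^{(t)}_i\ge Z$. Put $p_t=\langle\lambda^{(t)},u\rangle/M_t$. By (2),

$$
p_t\ge\frac{\langle\lambda^{(t)},c^{(t)}\rangle}{M_t}+\rho+\frac{Z-V_t}{M_t}. \tag{4}
$$

**The Algorithm Does Not Stop Early.** Let $S_t=p_1+\dots+p_t$. By Lemma 5, the first two terms on the right of (4) sum to $\|c^{(t+1)}\|_1-\|c^{(t)}\|_1$. Hence $\|c^{(t+1)}\|_1\le1+S_t$.

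Since $\log_2(1+x)\ge x$ on $[0,1]$, round $t$ increases $\sum_iu_i\log_2(kc_i)$ by at least $p_t$. This sum starts at zero, so

$$
S_t\le\log_2k+\log_2(1+S_t)\le\log_2k+1+S_t/2 .
$$

Thus $1+S_t\le P$, and all $r$ rounds are executed. Since $p_t\ge\rho$, we also obtain $r\le P/\rho$.

**Small Gains Force Long Steps.** Let $U_t=\max_{0\le\tau\le t}f(w^{(\tau)})$ and $\Gamma_t=Z-U_t$. Every vector in $\Lambda_t$ majorizes $f$, so $V_t\ge\max_{R(c^{(t)})}f$. Therefore $B\ge\Gamma_0\ge\dots\ge\Gamma_r>\varepsilon$. The reply at $w^{(t)}$ shows that $V_t\le f(w^{(t)})+\nu\le U_t+\nu$.

For $\tau<t$ we have $w^{(\tau)}\le c^{(t)}$. Applying (2) to $w^{(\tau)}$ gives $f(w^{(\tau)})\le V_t-\rho M_t$, and hence $\rho M_t\le V_t-U_{t-1}$. Substituting into (4),

$$
p_t\ge\rho+\rho\,\frac{Z-V_t}{V_t-U_{t-1}}=\frac{\rho\,\Gamma_{t-1}}{V_t-U_{t-1}}\ge\frac{\rho\,\Gamma_{t-1}}{\Gamma_{t-1}-\Gamma_t+\nu}.
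$$

It follows that $\rho/p_t\le\ln(\Gamma_{t-1}/\Gamma_t)+\nu/\varepsilon$. By Cauchy–Schwarz,

$$
\rho r^2\le\Big(\sum_tp_t\Big)\Big(\sum_t\frac\rho{p_t}\Big)\le P\Big(\ln\frac B\varepsilon+\frac{r\nu}\varepsilon\Big).
$$

So $r$ is also at most the second term of the minimum in (3), a contradiction. ∎

*Proof of Theorem 4.* The base vectors are nondecreasing, and each one that is used has $\|c\|_1\le P$. For boxes, the cap $c+\rho\mathbf 1$ makes $R(c)$ observable, and its mass is at most $P+s/2$.

For ellipsoids, use the cap $2c+2\rho^2\mathbf 1$, whose mass is at most $2P+s/2$. Write $w\in R(c)$ as $v+z$, with $v=\min(w,c)$ and $\|z\|_1\le\rho$. Then

$$
\sum_i\frac{(v_i+z_i)^2}{2c_i+2\rho^2}\le\sum_i\frac{v_i^2}{2c_i}+\sum_i\frac{z_i^2}{2\rho^2}\le1. \tag{5}
$$

So the overhead is at most $s$ in both settings.

Apply Lemma 6 with a maximizer $u$, with $Z=f(u)$ and $B=1$, and with accuracy $\varepsilon/2$. The output has value at least $\max_tV_t-\nu\ge f(u)-\varepsilon$. If $\nu=0$ and $r>P/\rho$, this holds for every $\varepsilon>0$. ∎

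## B Lower Bounds for OODS

### B.1 Lower Bound on Rounds

**Theorem 7.** *Let $1\le s\le k$, $0<\varepsilon\le1/4$ and $\nu\ge0$. In both settings, an algorithm with overhead $s$ that succeeds against all oracles of error $\nu$ needs*

$$
\Omega\Big(\min\Big\{K,\ \sqrt{K\log(1/\varepsilon)}+K\nu/\varepsilon\Big\}\Big)
$$

*rounds. If $\varepsilon\le k^{-2}$, this holds even for objectives that are $1$-Lipschitz in $\ell_1$.*

*Proof.* Put $\rho=4/K$. Suppose that an integer $1\le m\le K/16$ and numbers $A_1,\dots,A_m$ satisfy

$$
1\ge A_1\ge\dots\ge A_m\ge2\varepsilon,\qquad A_{j+1}\le(1-m\rho)A_j+\nu. \tag{6}
$$

We first show that $r\le m/16$ rounds are not enough.

**Hard Instance.** Draw distinct indices $i_1,\dots,i_m\in[k]$ uniformly at random, and set

$$
\varphi_j(w)=A_j(1-mw_{i_j}),\qquad f(w)=1-\max_j\varphi_j(w).
$$

This function is concave. It takes values in $[0,1]$, because some $w_{i_j}$ is at most $1/m$. It equals $1$ at the uniform distribution on the chosen indices. Since $A_m\ge2\varepsilon$, a successful output has $\hat w_{i_m}\ge1/(2m)$.

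Let $J(w)$ be the first $j$ with $w_{i_j}\le\rho$, or $m$ if there is none. The oracle returns the affine function $1-\varphi_j$, where $j$ is the first maximizer of $\varphi_j(w)$ among $j\le J(w)$. By (6), every later piece is at most $A_{J+1}\le\varphi_J(w)+\nu$. So the oracle has error $\nu$.

**Deferred Decisions.** In a given round, call a coordinate *heavy* if its cap exceeds $4s/k$. There are at most $k/4$ heavy coordinates. In both settings, an observable point has weight at most $\rho$ on every other coordinate.

Once the cap is chosen, reveal further indices $i_j$ in order, until a newly revealed index is not heavy or none remain. All replies in this round are determined by the revealed indices. Each new index is uniform on at least $k-m\ge k/2$ values, so it is heavy with probability at most $1/2$. The expected number revealed over all rounds is thus at most $2r$.

Consequently, $i_m$ is revealed with probability at most $2r/m\le1/8$. If it is not revealed, it is conditionally uniform on at least $k-m$ values. At most $2m$ of them have $\hat w_i\ge1/(2m)$. Since $m\le k/16$, the success probability is at most $1/8+2/15<9/10$.

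**Choice of Slopes.** The choice $A_j=(1-m\rho)^{j-1}$ has $A_m\ge e^{-2m^2\rho}$, so it satisfies (6) when $m^2\le\frac K8\ln\frac1{2\varepsilon}$. The choice $A_j=2\varepsilon$ satisfies (6) when $m\le K\nu/(8\varepsilon)$. Taking the largest admissible $m$ proves the bound. If no $m\ge1$ is admissible, the claimed bound is a constant, and one round is clearly necessary.

If $\varepsilon\le k^{-2}$, divide the first sequence by $k$. This replaces $\ln\frac1{2\varepsilon}$ by $\ln\frac1{2k\varepsilon}$, which is $\Omega(\log\frac1\varepsilon)$ for $k\ge16$. All slopes $mA_j$ in both choices are now at most $1$. ∎

### B.2 Lower Bound on Overhead

**Theorem 8.** *Let $\varepsilon\le1/(4k)$ and $\nu=0$. In both settings, every algorithm has overhead at least $\lfloor\log_2k\rfloor/10$, regardless of its number of rounds.*

*Proof.* Let $m=\lfloor\log_2k\rfloor$ and $S_0=[2^m]$. For $j<m$, let $S_{j+1}$ be a uniformly random half of $S_j$. Write $w(S)=\sum_{i\in S}w_i$, and take

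$$
f(w)=1-\max_{0\le j\le m}2^{-j}\big(1-w(S_j)\big).
$$

The oracle returns the first piece that attains the maximum. Since $\max f=1$, success requires $\hat w(S_j)\ge3/4$ for all $j$.

Fix $j<m$, and let $E_j$ be the event that some cap has $\bar w(S_j)>1/4$. Until this happens, every observable $w$ has $w(S_j)\le1/2$; for ellipsoids this follows from Cauchy–Schwarz. Term $j$ of the maximum then dominates all later terms, so the replies depend only on $S_0,\dots,S_j$.

Condition on these sets and on the algorithm's randomness. This determines whether $E_j$ occurs, and $S_{j+1}$ remains uniform. If $E_j$ fails, the output is determined, and it succeeds with probability at most $1/2$. Hence $\Pr[E_j]\ge4/5$.

If $E_j$ occurs, the first cap witnessing it is determined, and its expected mass on $S_j\setminus S_{j+1}$ exceeds $1/8$. Caps never decrease, and these $m$ sets are disjoint. So the final cap has expected mass at least $m/10$. ∎

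## C Upper Bound for MDL with a Shared Marginal

**Theorem 9.** *Let $d,\varepsilon^{-2}\ge k^{5/2}$ and $r\ge1$. For every class of VC dimension at most $d$, MDL with an unknown shared marginal can be solved in $r$ rounds with $\widetilde O\big((d+dk/r^4)/\varepsilon^2\big)$ examples.*

We prove the theorem with excess error $4\varepsilon$, which suffices after rescaling. Let $L_i(h)=\mathbb E_{D_i}[-yh(x)]=2\,\mathrm{err}(h,D_i)-1$, and let $L(h)\in[-1,1]^k$ be the vector of these losses.

We first pass to a finite class. Draw $\widetilde O(d/\varepsilon)$ points from $\mu$, and keep one hypothesis for each labeling that $\mathcal H$ induces on them. By Sauer's lemma, the resulting class $\mathcal H_0$ has $\ln|\mathcal H_0|=\widetilde O(d)$. By the $\varepsilon$-net theorem for symmetric differences, with probability $0.99$ any two hypotheses that agree on these points disagree on mass at most $\varepsilon$. In that case, passing to $\mathcal H_0$ increases $\mathsf{OPT}$ by at most $\varepsilon$.

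We condition on such an $\mathcal H_0$, and all minima below range over it. Let $G$ be the centered Gaussian process on $\mathcal H_0$ with covariance $\mathbb E_\mu[h(x)h'(x)]$.

### C.1 A Comparison Lemma

**Lemma 10.** *Let $d'\ge\max\{1,\ln|\mathcal H_0|\}$. Let $X_l$ be finitely many independent centered processes with the same covariance as $G$ and with $|X_l(h)|\le3$. Suppose that $0\le a_l\le a$ and $\sum_la_l^2=\sigma^2\ge d'a^2>0$. Then every $v\in\mathbb R^{\mathcal H_0}$ satisfies*

$$
\Big|\mathbb E\min_h\Big(v+\sum_la_lX_l\Big)(h)-\mathbb E\min_h\,(v+\sigma G)(h)\Big|=O\big((d'^2\sigma^2a)^{1/3}\big).
$$

*Proof.* Let $\beta=(d'/(\sigma^2a))^{1/3}$, so that $\beta a\le1$. The function $F(v)=-\beta^{-1}\ln\sum_he^{-\beta v(h)}$ is within $d'/\beta$ of $\min v$. Write $\sigma G=\sum_la_lG_l$ with independent copies $G_l$, and replace the $X_l$ by the $G_l$ one at a time.

In step $l$, condition on the sum $v'$ of $v$ and all other terms. For $X\in\{X_l,G_l\}$, let $\psi(t)=F(v'+tX)$ on $[0,a_l]$. Let $\pi_t$ denote averaging over $h$ with weights proportional to $e^{-\beta(v'+tX)(h)}$. The expectations of $\psi(0)$, $\psi'(0)$ and $\psi''(0)$ are the same for both choices of $X$.

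The third derivative is $\beta^2$ times the third central moment of $X$ under $\pi_t$. Using $\beta t\le1$, and Jensen's inequality for the normalizing constant,

$$
|\psi'''(t)|\le8\beta^2\,\pi_t(|X|^3)\le8\beta^2\,\pi_0\big(|X|^3e^{|X|}\big)\,\pi_0\big(e^{|X|}\big).
$$

The weights $\pi_0$ do not depend on $X$, and each $X(h)$ is either bounded by $3$ or standard normal. By Cauchy–Schwarz, the right side has expectation $O(\beta^2)$. So step $l$ changes $\mathbb EF$ by $O(\beta^2a_l^3)$. The total error is $O(\beta^2\sigma^2a+d'/\beta)$, as claimed. ∎

### C.2 Simulating an Accurate Oracle

**Parameters.** Let $C_0$ be the absolute constant in Lemma 11 below. Set

$$
\kappa=(2C_0+4)k^{1/4}\sqrt P,\qquad \zeta=\varepsilon/\kappa,\qquad \sigma=\varepsilon/\sqrt{d'},\qquad n_0=\lceil d'\kappa^6\rceil .
$$

Here $d'=\widetilde O(d)$ is fixed in advance so that $d'\ge\ln|\mathcal H_0|$ and $d'\ge C\kappa^2k\log(kd'/\varepsilon)$, for a large constant $C$. This is possible because $\kappa^2k=\widetilde O(k^{3/2})$. Our objective is

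$$
f(u)=\mathbb E\min_h\big[\langle u,L(h)\rangle+\sigma G(h)\big].
$$

It is concave and $1$-Lipschitz in $\ell_1$. The Gaussian maximal inequality and Jensen's inequality give

$$
-1-\sqrt2\,\varepsilon\le f(u)\le\min_h\max_iL_i(h). \tag{7}
$$

**Padded Empirical Risk.** Fix an i.i.d. stream of examples from each $D_i$. Also take $n_0$ *padding examples*, which are points from $\mu$ with independent uniform labels. Let $\mathcal N\subset\Delta$ be an $\ell_1$-net of radius $\zeta/k$ and size $(k/\zeta)^{O(k)}$.

Call a pair $(w,n)\in\mathcal N\times\mathbb N^k$ *admissible* if $\sum_iw_i^2/n_i\le\sigma^2$ and $n_0\le n_i\le n_0+\lceil(2P+8)/\sigma^2\rceil$ for all $i\in[k]$. There are $\exp(O(k\log(kd'/\varepsilon)))$ such pairs.

For an admissible pair, give weight $w_i/n_i$ to each of the first $n_i$ examples of stream $i$. Give all padding examples the same nonnegative weight, chosen so that the squares of all weights $a_l$ sum to $\sigma^2$. Each group has at least $n_0$ members, so $a_l\le\sigma/\sqrt{n_0}$. Define

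$$
\hat L_{w,n}(h)=-\sum_la_ly_lh(x_l),\qquad \xi_{w,n}(h)=\hat L_{w,n}(h)-\langle w,L(h)\rangle,
$$

and let $h_{w,n}$ minimize $\hat L_{w,n}$. Finally, let $\widetilde L(h)$ be the empirical loss vector on a separate holdout sample of $\widetilde O(k/\zeta^2)$ examples per distribution.

**Lemma 11.** *There is an absolute constant $C_0$ such that, with probability $0.95$, the following hold for all admissible pairs.*

1. *$\big|\min_h[\langle u,L(h)\rangle+\xi_{w,n}(h)]-f(u)\big|\le C_0\zeta$ for all $u\in\Delta$.*
2. *$|\xi_{w,n}(h)|\le3\varepsilon$ for all $h\in\mathcal H_0$.*
3. *$\|\widetilde L(h_{w,n})-L(h_{w,n})\|_\infty\le\zeta$.*

*Proof.* Fix a pair. Let $b_l(h)=\mathbb E[-y_lh(x_l)]$, which is $L_i(h)$ on stream $i$ and $0$ on the padding. With independent uniform signs $\omega_l$, put

$$
X_l(h)=-y_lh(x_l)-b_l(h)+\omega_lb_l(h).
$$

Every $x_l$ has law $\mu$, so $X_l$ has exactly the covariance of $G$. Lemma 10 applies with $a=\sigma/\sqrt{n_0}$, and its error is $O(\varepsilon(d'/n_0)^{1/6})=O(\zeta)$. Grouping the signs by stream gives

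$$
\mathbb E\Big\|\sum_la_lX_l-\xi_{w,n}\Big\|_\infty\le\sum_i\sqrt{w_i^2/n_i}\le\sigma\sqrt k\le\zeta .
$$

Hence the minimum in item 1 has expectation $f(u)\pm O(\zeta)$.

Changing example $l$ changes this minimum by at most $2a_l$. By McDiarmid's inequality, it deviates from its mean by more than $\zeta$ with probability at most $2e^{-d'/(2\kappa^2)}$. A union bound covers all admissible pairs and all $u\in\mathcal N$. Lipschitz continuity extends item 1 to $\Delta$.

By Hoeffding's inequality, item 2 fails for a given pair and a given $h$ with probability at most $2e^{-9d'/2}$. A union bound again suffices.

For item 3, the streams determine $e^{\widetilde O(k)}$ hypotheses $h_{w,n}$, independently of the holdout sample. Hoeffding's inequality and a union bound finish the proof. ∎

### C.3 Proof of Theorem 9

Set $\rho=\max\{k^{-1/2},\,5P\ln(8/\varepsilon)/r^2\}$. If $\rho>1$, then $r=\widetilde O(1)$. In that case, one round with $\widetilde O(d/\varepsilon^2)$ examples per distribution meets the bound, by uniform convergence. Otherwise we run Algorithm 1 on $f$ as follows.

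**Sampling.** In a round with base vector $c$, extend stream $i$ to length

$$
n_i=n_0+\big\lceil(2c_i+8\rho^2)/\sigma^2\big\rceil .
$$

The first round also draws the points that define $\mathcal H_0$, the padding and the holdout sample. Since $\|c\|_1\le P$, the total number of examples is at most

$$
(2P+8k\rho^2)\frac{d'}{\varepsilon^2}+\widetilde O\Big(k^{5/2}d+\frac{k^{5/2}}{\varepsilon^2}+\frac d\varepsilon\Big)=\widetilde O\Big(\frac{d+dk/r^4}{\varepsilon^2}\Big).
$$

**Replies.** Assume the event of Lemma 11. It covers all admissible pairs, so it applies to adaptively chosen ones. Round a query $w'\in R(c)$ to a nearest $w\in\mathcal N$. Then $\|(w-c)_+\|_1\le2\rho$, and (5) with $2\rho$ in place of $\rho$ shows that $(w,n)$ is admissible. With $h=h_{w,n}$, reply

$$
\ell=\widetilde L(h)+\Big(\hat L_{w,n}(h)-\langle w,\widetilde L(h)\rangle+(C_0+2)\zeta\Big)\mathbf 1 .
$$

Items 3 and 1 give, for every $u\in\Delta$,

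$$
\langle\ell,u\rangle\ge\langle u,L(h)\rangle+\xi_{w,n}(h)+C_0\zeta\ge f(u).
$$

Since $h$ minimizes $\hat L_{w,n}$, item 1 at $u=w$ gives

$$
\langle\ell,w'\rangle\le\hat L_{w,n}(h)+(C_0+3)\zeta\le f(w')+(2C_0+4)\zeta .
$$

The oracle therefore has error $\nu=\varepsilon k^{-1/4}P^{-1/2}\le\varepsilon\sqrt{\rho/P}$. Items 2 and 3 also give $\|\ell-L(h)\|_\infty\le4\varepsilon$.

**Output.** Let $Z=\max_{u\in\Delta}\min_t\langle\ell^{(t)},u\rangle$. Then $Z\le1+4\varepsilon$, so (7) allows $B=8$ in Lemma 6. Condition (3) holds, because its second term is at most $2\sqrt{P\ln(8/\varepsilon)/\rho}<r$. Hence

$$
Z\le\max_tV_t+\varepsilon\le\max f+\nu+\varepsilon\le\min_h\max_iL_i(h)+2\varepsilon .
$$

By the minimax theorem, some convex combination of the $\ell^{(t)}$ has all entries at most $Z$. There are finitely many distinct replies, so this is also a convex combination of replies. Output the corresponding mixture of hypotheses. Each of its losses $L_i$ is at most $Z+4\varepsilon$. Its worst error is thus within $3\varepsilon$ of the optimum over $\mathcal H_0$, and within $4\varepsilon$ of $\mathsf{OPT}$. ∎

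## D Lower Bound for MDL with a Shared Marginal

**Theorem 12.** *There is an absolute constant $c_0>0$ with the following property. Let $r\ge1$, $k\ge6r$, $d\ge r\log(2r)/c_0$ and $\varepsilon\le c_0r^{-3/2}$. There are a class of VC dimension at most $d$ and a known marginal $\mu$ such that every $r$-round learner for instances with shared marginal $\mu$ has sample complexity at least $c_0dk/(r^4\varepsilon^2)$.*

For example, take $d=k$ and $\varepsilon=c_0k^{-3/8}$. Then sample complexity $\widetilde O((d+k)/\varepsilon^2)$ requires $k^{1/4}/\mathrm{polylog}(k)$ rounds.

### D.1 Hard Instance

Let $m=2r+1\le k/2$ and $b=\lfloor d/m\rfloor$. The domain consists of a point $\bot$ and the set $Q=(\mathbb F_2^b)^m\times\{\pm1\}^m$. The marginal $\mu$ puts mass $1/2$ on $\bot$ and spreads the rest uniformly on $Q$. In this appendix, inner products are taken under the uniform distribution on $Q$.

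For $\theta\in(\mathbb F_2^b)^m$ and $j\in[m]$, define

$$
\chi_j(x,z)=z_j(-1)^{\theta_1\cdot x_1+\dots+\theta_j\cdot x_j},
$$

and put $\chi_0=0$. Distinct tuples $(j,\theta_1,\dots,\theta_j)$ give orthonormal functions.

Let $h_\theta=\mathrm{sign}(\chi_1+\dots+\chi_m)$ on $Q$, and let $h_\theta(\bot)=1$. The class $\{h_\theta\}$ has at most $2^d$ members, so its VC dimension is at most $d$. For fixed $\theta$, the $\chi_j$ are independent uniform signs. Comparing the second and fourth moments of their sum gives

$$
\gamma:=\langle h_\theta,\chi_j\rangle=\frac1m\,\mathbb E\,|\chi_1+\dots+\chi_m|\ge\frac1{\sqrt{3m}}.
$$

Set $\alpha=8m\varepsilon/\gamma$, which is at most $1/2$ for small $c_0$.

Draw $\theta$ and distinct indices $i_1,\dots,i_m\in[k]$ uniformly and independently. The distribution $D_i$ has the following label mean $\eta_i$.

| | on $Q$ | at $\bot$ |
|---|---|---|
| $i=i_1$ | $\alpha\chi_1$ | $0$ |
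| $i=i_j$, $j\ge2$ | $\alpha(\chi_j-\chi_{j-1})$ | $\alpha\gamma$ |
| all other $i$ | $0$ | $\alpha\gamma$ |

**Lemma 13.** *Every predictor determines a list of at most $12m$ parameters, and this list contains $\theta$ whenever the predictor succeeds.*

*Proof.* Identify a randomized predictor with its mean $\hat h:\mathcal X\to[-1,1]$. We have $\mathbb E_{D_i}[yh_\theta]=\alpha\gamma/2$ for every $i$. So success implies $\mathbb E_{D_i}[y\hat h]\ge\alpha\gamma/2-2\varepsilon$ for every $i$. Since $\hat h(\bot)\le1$, this gives

$$
\langle\hat h,\chi_1\rangle\ge\gamma-4\varepsilon/\alpha,\qquad \langle\hat h,\chi_j-\chi_{j-1}\rangle\ge-4\varepsilon/\alpha\quad(j\ge2).
$$

Summing yields $\langle\hat h,\chi_m\rangle\ge\gamma/2$. By Bessel's inequality, at most $4/\gamma^2\le12m$ parameters satisfy this. ∎

### D.2 Hybrids and Stopping Times

Fix a learner with sample complexity $N$. For $a\in[m+1]$, *hybrid* $a$ is the experiment in which $\chi_a,\dots,\chi_m$ are replaced by zero in the label means. We write $\Pr_a$ for its law. Hybrid $m+1$ is the real experiment. In hybrid $a\le m$, the distributions depend only on $\theta_1,\dots,\theta_{a-1}$ and $i_1,\dots,i_a$.

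Put $n=b/(12\alpha^2)$ and $\tau=2^{-b/4}$. Let $N_t(i)$ count the examples requested from $D_i$ in the first $t$ rounds. For $a\in[m]$, let $T_a$ be the first round $t\le r$ in which

$$
N_t(i_a)+\dots+N_t(i_l)>(l-a+1)\,n\quad\text{for some }l\in\{a,\dots,m\}.
$$

Set $T_a=\infty$ if there is no such round.

The *$a$-record* consists of the indices $i_1,\dots,i_m$, the learner's random seed, and the examples received in rounds before $T_a$. It determines all requests up to and including round $T_a$. If $T_a=\infty$, it also determines the output.

**Lemma 14.** *Let $a\in[m]$.*

1. *For $a\le j\le m+1$, the laws of the $a$-record in hybrids $j$ and $a$ are within total variation distance $\tau$.*
2. *$\Pr_{m+1}[\text{success and }T_a=\infty]\le\sqrt{12m}\,\tau$.*

*Proof.* Condition on the indices, the seed and $\theta_1,\dots,\theta_{a-1}$. For a completion $\theta$, let $W_\theta$ be the likelihood ratio of the $a$-record in hybrid $j$ relative to hybrid $a$. Let $\theta'$ be another completion. Let $g$ be the number of consecutive blocks, starting at block $a$, on which $\theta$ and $\theta'$ agree. We claim that

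$$
\mathbb E_a[W_\theta W_{\theta'}]\le2^{bg/2}. \tag{8}
$$

The two hybrids differ only on the distributions $D_{i_l}$ with $l\ge a$, and only on $Q$. There, the label means differ by $e_l=\alpha(v_l-v_{l-1})$, where $v_l=\chi_l$ for $a\le l<j$ and $v_l=0$ otherwise. The label mean $\eta$ of $D_{i_l}$ in hybrid $a$ has constant square on $Q$, equal to $0$ or $\alpha^2$.

One example from $D_{i_l}$ has likelihood ratio $1+ye_l/(1+y\eta)$. In hybrid $a$, the product of its ratios for $\theta$ and $\theta'$ has expectation

$$
1+\frac{\langle e_l,e'_l\rangle}{2(1-\eta^2)}=1+\frac{\alpha^2\big(\langle v_l,v'_l\rangle+\langle v_{l-1},v'_{l-1}\rangle\big)}{2(1-\eta^2)} .
$$

By orthonormality, this equals $1$ unless $g\ge1$ and $l\le a+g$. In that case it lies in $[1,1+2\alpha^2]$. For $g\ge1$, the $a$-record contains at most $(g+1)n\le2gn$ examples from these distributions.

Reveal the examples one at a time. The running product of the ratios, divided by the product of these expectations, is a nonnegative martingale with mean $1$. It stops within $N$ steps. So the left side of (8) is at most $e^{4\alpha^2gn}=e^{bg/3}$, which proves the claim.

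Independent completions share their first $g$ blocks with probability $2^{-bg}$. By (8), the chi-squared divergence between the two laws in item 1 is at most $\sum_{g\ge1}2^{-bg/2}\le2\tau^2$, where we use $b\ge2$. Item 1 follows.

For item 2, take $j=m+1$ and $g=m-a+1$. In hybrid $a$, the completion is independent of the record. It therefore lies in the list of Lemma 13 with probability at most $12m\,2^{-bg}$. Change measure, and apply Cauchy–Schwarz together with (8) for $\theta'=\theta$. The probability in item 2 is at most

$$
\big(2^{bg/2}\cdot12m\,2^{-bg}\big)^{1/2}\le\sqrt{12m}\,\tau. \qquad ∎
$$

**Lemma 15.** *$\Pr_{m+1}[T_1,\dots,T_m\text{ are all finite}]\le4N/(kn)+4m\tau$.*

*Proof.* For $j\in[m-1]$, consider the event

$$
B_j=\{T_{j+1}\le\max(T_1,\dots,T_j)<\infty\}.
$$

Partition $B_j$ according to the least $a\le j$ that attains the maximum. The part indexed by $a$ is determined by the $a$-record. By Lemma 14, its probabilities in hybrids $m+1$ and $j$ are both within $\tau$ of its probability in hybrid $a$. Summing over the parts,

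$$
\Pr\nolimits_{m+1}[B_j]\le\Pr\nolimits_j[B_j]+2m\tau\le\Pr\nolimits_j[T_{j+1}<\infty]+2m\tau .
$$

In hybrid $j$, condition on $i_1,\dots,i_j$ and on the learner's entire run. The indices $i_{j+1},\dots,i_m$ are still a uniform sample without replacement from at least $k/2$ indices. The running averages of $N_r(i_{j+1}),\dots,N_r(i_m)$ thus form a nonnegative reverse martingale with mean at most $2N/k$. The event $T_{j+1}<\infty$ requires one of these averages to exceed $n$. By Doob's maximal inequality, its probability is at most $2N/(kn)$.

If all $T_a$ are finite, their running maximum increases strictly at most $r-1$ times. So at least $r+1$ of the $2r$ events $B_j$ occur. Markov's inequality completes the proof. ∎

### D.3 Proof of Theorem 12

Either all $T_a$ are finite, or some $T_a$ is infinite. Lemmas 14 and 15 therefore give

$$
\frac9{10}\le\frac{4N}{kn}+4m\tau+m\sqrt{12m}\,\tau .
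$$

For small $c_0$, the assumption on $d$ makes $b$ at least a large multiple of $\log m$. The last two terms then sum to at most $1/10$, so $N\ge kn/5$. Finally, $b\ge d/(2m)$ and $\alpha^2\le192m^3\varepsilon^2$. Hence

$$
N\ge\frac{kb}{60\alpha^2}=\Omega\Big(\frac{dk}{r^4\varepsilon^2}\Big). \qquad ∎
$$
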